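# When transfer is necessary: learning stochastic object-oriented dynamics without object identities

Claude

*Autonomous unpublished manuscript*

**Keywords:** Reinforcement learning; Transfer learning; Object-oriented representations; Efficient learning; Learning with errors

## Abstract

Object-oriented representations allow a reinforcement learning agent to learn lifted dynamics on small tasks and reuse them on large ones. Their efficiency guarantees presume that the agent can follow each object from one state to the next. In this paper we study stochastic dynamics when it cannot. Under the Learning With Errors assumption, we construct a fully observed, one-step task with known preconditions and independently moving objects, in which the optimal reward tends to 1 but the reward of every polynomial-time agent tends to 0. The same task is solved in polynomial time by zero-shot transfer from source tasks with one moving object. The obstruction is a cycle in the graph of possible moves. When that graph is a forest, we give a polynomial-time KWIK algorithm that predicts the entire next-state distribution, with a KWIK-bound that is polylogarithmic in the number of objects. Together these results give a dichotomy for relative effects: identities are dispensable if and only if the effect set has at most two displacements.

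## 1. Introduction

An agent that has mastered a few small tasks should not have to start again when it meets a large one. Transfer learning studies how to give Reinforcement Learning (RL) agents this ability [1]. Two theoretical questions are central to it. When can transferable knowledge be learned efficiently? When does transfer achieve something that learning on the target task cannot?

Object-oriented representations give a clear answer to the first question. They describe dynamics by rules over object classes, so one model serves tasks of every size [2]. Marom and Rosman [3] developed Deictic Object-Oriented MDPs (Deictic OO-MDPs), together with the algorithm $DOORMAX_D$ for deterministic transitions, and name stochastic transitions as a direction for future work. Their sample bound also applies when learning directly on the target, so it leaves the second question open.

Their algorithm uses a piece of information that is easy to overlook. To determine an effect, it compares an object in one state with *the same object* in the next [3, Algorithm 7]. The representation itself has no need of this correspondence, because deictic predicates treat the objects of a class as interchangeable. Nor does a sensor that reports the positions of identical boxes supply it. We call objects *tracked* if the correspondence is given, and *untracked* otherwise.

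In this paper we show that stochastic effects and untracked objects, each harmless alone, together encode a lattice problem. Our contributions are the following: 1) under a standard cryptographic assumption, untracked stochastic dynamics cannot be learned in polynomial time, whatever representation the learner uses; 2) transfer from two-object source tasks removes this barrier, so transfer can be computationally necessary even when planning and exploration are easy; 3) when the possible moves form a forest, untracked dynamics are KWIK-learnable in polynomial time, with a bound polylogarithmic in task size; 4) these results classify all finite sets of relative effects.

Section 2 gives background and section 3 the formalism. Section 4 constructs the hard domain, and section 5 presents the algorithm. Section 6 states the theorems, which are proved in the appendices. Sections 7 and 8 discuss open questions and conclude.

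## 2. Background

### 2.1. Deictic OO-MDPs

A schema specifies object classes, their attributes and a set of actions. A task instantiates objects from these classes. A deictic predicate refers to one grounded object and otherwise only to classes, as in "some wall is east of this box". Conjunctions of such predicates and their negations serve as preconditions. Each precondition determines a distribution over effects, such as the relative effects $Rel_i(x)=x+i$ [3].

### 2.2. Efficient learning

In the KWIK (knows what it knows) protocol [4], an adaptive adversary presents state-action pairs. The learner either predicts the next-state distribution, or returns $\perp$ and receives a fresh sample from it. With probability $1-\delta$, all predictions must be within $\epsilon$ in total variation and the number of $\perp$ answers must not exceed the *KWIK-bound*. The predictions of a polynomial-time learner must be samplable in polynomial time. The KWIK-$R_{max}$ algorithm [4] converts a KWIK learner and an exact planner into an RL agent, with polynomial overhead in sample complexity.

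Walsh et al. [6] use KWIK linear regression to learn stochastic object-oriented rules with ambiguous effects. Their method needs observation probabilities that are linear in the unknowns. With $N$ independent untracked objects, these probabilities are polynomials of degree up to $N$.

Golowich et al. [7] give cryptographic lower bounds for exploration in block MDPs, and Abbe et al. [8] prove a benefit of curricula for gradient descent on parities. Our lower bound has no hidden state or exploration problem, and it applies to all polynomial-time agents.

### 2.3. Learning from counts

Estimating a Markov chain from population counts is a classical problem [9]. Least-squares and moment estimators are consistent in the stationary setting, where the second-moment matrix of the counts is invertible [10]. Hardness is known for worst-case inference from counts [11] and for learning certain classifiers from label proportions [12]. Neither result prevents a learner from predicting future counts without identifying the parameters. Theorem 1 rules this out in general.

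Efficient algorithms are known for learning one fixed sum of independent Bernoulli variables [13], or of categorical vectors in fixed dimension [14]. We borrow Fourier inversion from the latter work. Our learner must also generalize between adversarially chosen populations, each of which may appear only once.

### 2.4. Learning with errors

Let $q=n^2$, and draw a secret $\zeta$ uniformly from $\{0,\dots,q-1\}^n$. A Learning With Errors (LWE) sample is a pair $(r,b)$, where $r$ is uniform on $\{0,\dots,q-1\}^n$ and

$$b=\langle r,\zeta\rangle/q+\xi \pmod 1,\qquad \xi\sim\mathcal N(0,n^{-2}).$$

The *LWE assumption* says that no polynomial-time algorithm distinguishes such samples, with non-negligible advantage, from samples in which $b$ is uniform and independent of $r$. It holds unless the decision version of the shortest vector problem can be approximated within $\tilde O(n^2)$ in quantum polynomial time [5,15]. Related assumptions have yielded hardness for Gaussian mixtures [16] and periodic neurons [17].

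## 3. Deictic OO-MDPs with untracked objects

### 3.1. Formalism

A *cell* is a class together with an assignment of its attributes. A state $s$ is a multiset of at most $N$ cells, one for each object. Given $s$ and an action $a$, the schema supplies for each object $o$:

- two cells $o^0$ and $o^1$, the results of its two possible effects, which coincide if the object behaves deterministically;
- a vector $\psi(o,s,a)\in\{0,1\}^d$ recording which of $d$ candidate preconditions hold.

The unknowns are a set $I\subseteq\{1,\dots,d\}$ of true preconditions and probabilities $(\theta_c)_{c\in I}$. Whenever $o^0\ne o^1$, exactly one $c\in I$ holds. The object then moves to $o^1$ with probability $\theta_c$, and otherwise to $o^0$, independently of all other objects. The agent observes the resulting multiset, which is the full Markov state.

This includes unknown precondition trees, with disjunctions allowed. For trees of depth $k$ over $D$ predicates, take all conjunctions of at most $k$ terms as candidates. There are at most $(2D+1)^k$ for each action and class.

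### 3.2. Movement graphs

**Definition 1.** The *movement graph* of $(s,a)$ is the simple graph on cells with an edge $\{o^0,o^1\}$ for each object with $o^0\neq o^1$. Any number of objects may share an edge.

**Definition 2.** Let $E\subset\mathbb Z$ be finite. In an *$E$-schema*, $o^0$ and $o^1$ can differ only in one integer attribute $x$, and they result from applying effects $Rel_\alpha$ and $Rel_{\alpha'}$ to it, with $\alpha,\alpha'\in E$. All other attributes change in a known deterministic way.

If $|E|\le2$, every edge joins cells whose $x$ values differ by one fixed amount, so each movement graph is a union of paths. An example is an action that moves each box east or leaves it in place. Tracking amounts to giving each object a permanent unique attribute, which makes the movement graph a matching.

Deterministic dynamics are easy on every graph. If all $\theta_c\in\{0,1\}$, the next count vector is a known affine function of $\theta$, extended by zeros outside $I$. Gaussian elimination then has KWIK-bound $d$.

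## 4. The Pegboard domain

### 4.1. Schema

Suppose $E$ contains $e_1<e_2<e_3$, and put $f=e_2-e_1$ and $f'=e_3-e_1$. For large $n$ set

$$H=2n^2,\qquad B=n^3+1,\qquad L=2n^6,\qquad J=\lfloor\sqrt n/4\rfloor .$$

Let $x_0,\dots,x_{L-1}$, indexed modulo $L$, be the distinct integers

$$0,\ f',\ \dots,\ (L/2-1)f',\ \ (L/2-1)f'+f,\ \dots,\ f'+f,\ f .$$

Each step $x_{i+1}-x_i$ equals $\alpha_i'-\alpha_i$ for one of four pairs $(\alpha_i,\alpha_i')\in E^2$. For $E=\{-1,0,1\}$, the sequence runs along a corridor on the even squares and returns on the odd ones.

There are two classes, *Ball* and *Peg*, with attributes $x$ and *height*. Pegs never move. Each peg also has a kind $c=(\alpha,\alpha',j,m)$, where $(\alpha,\alpha')$ is one of the four pairs, $0\le j\le n$ and $-H<m\le H$. The known precondition $c$ says that a peg of kind $c$ is at the ball's location.

Every action drops all balls to height 0 and ends the episode. A ball on a peg of kind $c$ undergoes $Rel_{\alpha'}$ with probability $\theta_c$, and otherwise $Rel_\alpha$. For a secret $\zeta$, put $\zeta_0=0$ and

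$$\theta_{(\alpha,\alpha',j,m)}=\frac1{1+\exp\big((m-\tfrac12-\zeta_j/q)/(2n)\big)}. \tag{1}$$

### 4.2. Target task

The task $\mathcal M_\zeta$ draws $r$ uniformly from $\{0,\dots,q-1\}^n$ and sets $r_0=B-\sum_{j\ge1}r_j$. For every $(i,j,m)$, it places $r_j$ balls at $x=x_i-\alpha_i$, each on its own peg of kind $(\alpha_i,\alpha'_i,j,m)$. A fixed rule gives these ball-peg pairs distinct positive heights.

Thus $2HB$ balls choose between $x_i$ and $x_{i+1}$. If $F_i$ of them land at $x_{i+1}$, the final count at $x_i$ is $2HB+\Delta_i$, where $\Delta_i=F_{i-1}-F_i$. Define

$$U=\frac1L\sum_{i=0}^{L-1}i\,\Delta_i=\frac1L\sum_{i=0}^{L-1}F_i \pmod 1. \tag{2}$$

The actions are $0,\dots,J-1$. Action $a$ earns reward 1 if $\|U-a/J\|\le1/J$, and 0 otherwise. Here $\|\cdot\|$ is the distance to the nearest integer. The agent knows this reward function.

The counts do not change if the same integer is added to every $F_i$. They therefore reveal the average flow only modulo 1, just as an LWE sample does. The difficulty is to prevent any other statistic of the counts from revealing $\zeta$. The probabilities (1) achieve this through a known representation of the discrete Gaussian as a sum of Bernoulli variables [18].

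## 5. The *FlowLearn* algorithm

Suppose now that every movement graph is a forest. Orient each edge, and let its *flow* $F$ be the number of its objects that end at its head. Flows are independent across edges and determine the next state. Conversely, they can be recovered from the next state by repeatedly removing leaves.

Learning each flow to accuracy $\epsilon/N$ would cost a power of $N$. We instead bound each edge's squared Hellinger error by the information that observing it would provide. Many slightly uncertain edges then supply one highly informative transition.

### 5.1. Regressors

Let $p_o$ be the probability that object $o$ ends at the head of its edge. For $|\operatorname{Im}w|<\pi$, with principal logarithms,

$$\mathbb E e^{wF}=e^{K_0(w)},\qquad K_0(w)=\sum_o\log(1-p_o+p_oe^w)=\langle\nu,\kappa(w)\rangle. \tag{3}$$

The first half of $\nu\in\mathbb Z^{2d}$ sums $\psi$ over the edge's objects whose head is $o^1$. The second half sums $\psi$ over its remaining objects. For $c\in I$, the corresponding entries of $\kappa(w)$ are $\log(1-\theta_c+\theta_ce^w)$ and $\log(\theta_c+(1-\theta_c)e^w)$. Its other entries are zero. The vector $\kappa(w)$ is shared by all edges of all tasks.

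A *regressor* estimates $\kappa(w)$ at one point $w$, in the manner of generalized linear bandits [19,20]. It stores tuples $(\nu_j,b_j,\omega_j,Z_j)$. The *offset* $b_j$ is a rough estimate of $K_0(w)$, $\omega_j$ is a positive weight, and $Z_j=e^{wF_j-b_j}$.

Let $\Pi$ be projection onto the disc $|z|\le1/3$, and put $\chi(z)=e^{\Pi z}-1-\Pi z$. The estimate $\hat\kappa$ is the fixed point of

$$\Phi(k)=V^{-1}\sum_j\omega_j^2\nu_j\big(b_j+Z_j-1-\chi(\langle\nu_j,k\rangle-b_j)\big),\qquad V=\mathrm{Id}+\sum_j\omega_j^2\nu_j\nu_j^\top .$$

A query $(\nu,b,\omega)$ returns $\hat K=\langle\nu,\hat\kappa\rangle$. Writing $\|\nu\|_{V^{-1}}^2=\nu^\top V^{-1}\nu$, we call the query *resolved* if $\beta\|\nu\|_{V^{-1}}\le1/6$. Its *leverage* is $\omega\|\nu\|_{V^{-1}}$.

For a sufficiently large absolute constant $C$, the parameters are

$$\ell=\Big\lceil C\log\frac{2Nd}{\epsilon\delta}\Big\rceil,\qquad \beta=2\sqrt{2d\ell G/\delta}+4\ell^4\sqrt{2d}+1,\qquad \tau=\frac{\epsilon^2}{G\beta^2\ell^{13}},$$

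where $G$ is the number of regressors used below.

### 5.2. Algorithms

The first procedure finds a centre $m$ and a scale $S$ for a flow. Each estimate supplies the offset for the next, which keeps the complex logarithm on the correct branch.

**Algorithm 1: *Locate*.**

1. Let $t$ be the largest number $1.005^{-j}$, $j\in\mathbb N$, that is at most $1/(4N)$. Set $b=0$.
2. Query at $w=it$ with offset $b$ and weight $|e^b|$. Abort if the query is unresolved.
3. If $\operatorname{Re}\hat K<-1$ or $t=1$, return $S=1/t$ and the integer $m$ nearest to $\operatorname{Im}\hat K/t$.
4. Set $t\leftarrow1.005t$ and $b\leftarrow1.005\hat K$. Go to step 2.

The second procedure estimates the law $P$ of $X=F-m$, using exponential tilts to reach its upper tail. Put $K(w)=K_0(w)-mw$ and $M(w)=e^{K(w)}$. Its offsets and estimates refer to $K$, and are shifted by $mw$ when passed to or from a regressor. Define

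$$W=\lceil S\ell^2\rceil,\quad A=\frac{\ell^4}S,\quad h=\frac\pi{4W\ell^{11}},\quad t_k=\frac{(2k-1)\pi}{4W}\quad(1\le k\le2W).$$

Each $t_k$ is a multiple of $h$. Below, $y$ and $z$ range over the integers in $[-W,W]$.

**Algorithm 2: *Sweep*.** Start with $\lambda=0$, $v_0=1$ and $b=0$.

1. Query at $\lambda+it$ for $t=0,h,2h,\ldots\le\min(A,t_{2W})$, stopping at the first unresolved query. The offset $b'$ is $b$ at $t=0$ and the preceding estimate thereafter. The weight is $|e^{b'}|/\sqrt{v_\lambda}$. Put $\hat M=e^{\hat K}$ at resolved points and $\hat M=0$ elsewhere.
2. With $u_\lambda$ the largest leverage in step 1, compute
$$\hat P_\lambda(y)=\frac{e^{-\lambda y}}{2W}\sum_{k=1}^{2W}\operatorname{Re}\big(\hat M(\lambda+it_k)e^{-it_ky}\big),\qquad \gamma_\lambda=9\beta Au_\lambda+2e^{-\ell}.$$
3. Put $\hat R(y)=\hat P_\lambda(y)e^{2\lambda y}$ and $g(y)=\gamma_\lambda\sqrt{v_\lambda}e^{\lambda y}$. Say that $\lambda$ *passes* if some $z$ satisfies $\max(\hat R(z),g(z))\le\rho/4$, where $\rho=\max_{y\le z}\hat R(y)$.
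4. If $\lambda$ passes and $\lambda+h\le A$, set $b\leftarrow\hat K(\lambda)$, $v_{\lambda+h}=10W\rho$ and $\lambda\leftarrow\lambda+h$. Go to step 1.
5. Return $\underline P(y)=\max\big(0,\max_\lambda[\hat P_\lambda(y)-\gamma_\lambda\sqrt{v_\lambda}e^{-\lambda y}]\big)$, maximizing over visited $\lambda$. Set $\underline P=0$ outside $[-W,W]$.

**Algorithm 3: *FlowLearn*.** On input $(s,a)$:

1. For each edge, run *Locate*. Unless it aborts, run *Sweep* for $X$ and, by reversing the edge, for $-X$.
2. If the queries to some regressor have squared leverages summing to more than $\tau$, return $\perp$. Recover the flows from the observed state, and add those queries and their labels to that regressor.
3. Otherwise, for each edge normalize the pointwise maximum of its two lower bounds on $P$, using any law if this maximum vanishes. Predict the next state by drawing the flows independently from these laws.

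There is one regressor for each point of *Locate*, and one for each scale, direction and grid point of *Sweep*. There are $O(\ell)$ scales and $A/h=O(\ell^{17})$, so $G=\ell^{O(1)}$.

## 6. Theory

The assumptions are collected in Appendix A. The two theorems are proved in Appendices B and C.

**Theorem 1** (Necessity of transfer). *Let $|E|\ge3$. The Pegboard domain is an $E$-schema with $d=O(n^3)$ known preconditions. Each $\mathcal M_\zeta$ has $N=O(n^{11})$ objects and optimal expected reward $1-e^{-\Omega(n)}$.*

*(i) Under the LWE assumption, for uniform $\zeta$, every agent that interacts with $\mathcal M_\zeta$ for time polynomial in $n$ has expected reward $O(n^{-1/2})$ in its last episode. Moreover, the domain has no polynomial-time KWIK learner with polynomial KWIK-bound.*

*In contrast, for fixed $\epsilon,\delta>0$, large $n$ and every $\zeta$, an $\epsilon$-optimal policy can be found with probability $1-\delta$:*

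*(ii) from $O(n\log n)$ episodes of $\mathcal M_\zeta$, with unlimited computation;*

*(iii) in polynomial time on $\mathcal M_\zeta$, if objects are tracked;*

*(iv) in polynomial time with no episodes of $\mathcal M_\zeta$, by transfer from untracked source tasks containing one ball and one peg.*

Planning for any proposed $\theta$ takes polynomial time in this domain, so a planning oracle does not affect (i). If each ball's peg kind is absorbed into its state, the balls follow a common Markov chain with polynomially many states. Hence predicting the next population counts of an unknown Markov chain is also hard.

**Theorem 2** (KWIK-bound under *FlowLearn*). *Suppose every presented state has at most $N$ objects and every presented movement graph is a forest. Then FlowLearn KWIK-learns the untracked dynamics with KWIK-bound*

$$\frac{d^2}{\epsilon^2\delta}\,\log^{O(1)}\!\Big(\frac{3Nd}{\epsilon\delta}\Big).$$

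*Each input takes $\operatorname{poly}(N,d,1/\epsilon,1/\delta)$ arithmetic operations.*

The bound counts $\perp$ answers over all tasks together, and the forest may change at every step. With known rewards in $[0,1]$, KWIK-$R_{max}$ therefore gives an agent whose sample complexity of exploration is polylogarithmic in $N$.

**Corollary 1.** *Under the LWE assumption, untracked $E$-schemas are KWIK-learnable in polynomial time with a polynomial KWIK-bound if and only if $|E|\le2$.*

**Proof.** Apply Theorem 2 and section 3.2 when $|E|\le 2$, and Theorem 1 otherwise. □

## 7. Future research

The hard task has crowded cells, carefully balanced start states, and some probabilities exponentially close to 0 or 1. It would be useful to know how much of the hardness survives without these features. Corollary 1 classifies effect sets, but it does not settle movement graphs whose cycles are all short.

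We also do not know whether arbitrary movement graphs admit polynomial KWIK-bounds when computation is unlimited. Finally, *FlowLearn* assumes two known effects per object, and its logarithmic factors are too large for practical use.

## 8. Conclusion

Whether object identities are needed for efficient learning depends on the geometry of the effects. On forests, they can be discarded while keeping a KWIK-bound that is polylogarithmic in task size. With three displacements, learning without them is as hard as a standard lattice problem. Small source tasks remove that obstacle, so transfer can solve tasks that no efficient agent can learn directly.

## Appendix A. Assumptions

**Assumption 1.** The two effects of each object and the candidate preconditions are known and efficiently computable.

**Assumption 2.** Given the state and action, objects draw their effects independently, with probabilities shared across tasks.

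**Assumption 3.** The LWE assumption holds. This is used only for Theorem 1(i) and the negative half of Corollary 1.

Theorem 2 counts operations on real numbers, including elementary functions. In Appendix B, rounding to polynomially many bits changes all distributions negligibly.

## Appendix B. Proof of Theorem 1

Let $\varphi_v$ be the density of $\mathcal N(0,v)$. Let $\mathcal D(\mu,v)$ be the law on $\mathbb Z$ proportional to $\varphi_v(k-\mu)$. The first lemma collects standard smoothing facts (see [21]).

**Lemma 1.** *Let $v,v'\ge2n$. Each of the following is within $O(e^{-n})$ of $\mathcal D(\mu+\mu',v+v')$ in total variation:*

- *the convolution of $\mathcal D(\mu,v)$ and $\mathcal D(\mu',v')$;*
- *the law of a draw from $\mathcal D(Y,v')$, where $Y\sim\mathcal N(\mu+\mu',v)$.*

*Also, $F\sim\mathcal D(\mu,v)$ satisfies $\mathbb Ee^{\lambda(F-\mu)}\le(1+O(e^{-n}))e^{\lambda^2v/2}$ for all real $\lambda$.*

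**Proof.** For $w\ge n$ and any $c$, Poisson summation gives

$$\Big|\sum_{k\in\mathbb Z}\varphi_w(k-c)-1\Big|\le2\sum_{j\ge1}e^{-2\pi^2wj^2}\le e^{-n}.$$

All normalizing constants are therefore $1+O(e^{-n})$. Completing the square gives

$$\varphi_v(y-\mu)\varphi_{v'}(k-y-\mu')=\varphi_{v+v'}(k-\mu-\mu')\,\varphi_w(y-c_k),$$

where $w=vv'/(v+v')\ge n$ and $c_k$ does not depend on $y$. Summing over $y$ proves the first claim, and integrating proves the second. The last follows from $\varphi_v(k-\mu)e^{\lambda(k-\mu)}=e^{\lambda^2v/2}\varphi_v(k-\mu-\lambda v)$. □

The next lemma truncates the representation in [18].

**Lemma 2.** *Let $0\le t<1$, and let $\eta_m$ be independent Bernoulli variables with means $1/(1+e^{(m-1/2-t)/(2n)})$. Then the law of $\sum_{-H<m\le H}\eta_m-H$ is within $O(ne^{-n})$ of $\mathcal D(t,2n)$.*

**Proof.** The sum $Q=\sum_{m\ge1}\eta_m-\sum_{m\le0}(1-\eta_m)$ has finitely many nonzero terms almost surely. Put $p=e^{-1/(4n)}$ and $y=ze^{t/(2n)}$. Up to factors independent of $z$, the Jacobi triple product gives

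$$\mathbb Ez^Q\propto\prod_{m\ge1}(1+p^{2m-1}y)(1+p^{2m-1}/y)\propto\sum_{k\in\mathbb Z}p^{k^2}y^k\propto\sum_{k\in\mathbb Z}e^{-(k-t)^2/(4n)}z^k.$$

Hence $Q\sim\mathcal D(t,2n)$ exactly. The truncated sum differs from $Q$ only if an omitted term is nonzero. By a union bound, this has probability $O(ne^{-H/(2n)})=O(ne^{-n})$. □

Let $\mathcal Q_\mu$ be the law of $(F_{i-1}-F_i)_i$ when $F_0,\dots,F_{L-1}$ are independent draws from $\mathcal D(\mu,2nB)$.

**Lemma 3.**

*(a) Given $r$, the law of $\Delta$ in $\mathcal M_\zeta$ is within $e^{-\Omega(n)}$ of $\mathcal Q_\mu$, where $\mu=\langle r,\zeta\rangle/q$.*

*(b) For every $\mu$, under $\mathcal Q_\mu$ we have $\|U-\mu\|\le n^{-1/2}$ except with probability $e^{-\Omega(n)}$.*

*(c) A polynomial-time procedure, given only $b=\mu+\xi \bmod 1$ with $\xi\sim\mathcal N(0,n^{-2})$, outputs a vector whose law is within $e^{-\Omega(n)}$ of $\mathcal Q_\mu$, for every $\mu$.*

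**Proof.** (a) The balls on each edge form $B$ blocks as in Lemma 2, of which $r_j$ have $t=\zeta_j/q$. By Lemmas 1 and 2, the law of $F_i-HB$ is within $O(Bne^{-n})$ of $\mathcal D(\mu,2nB)$. The $L$ edges are independent, and subtracting $HB$ does not change $\Delta$.

(b) By Lemma 1 and the Chernoff bound, the average of the $F_i$ is farther than $n^{-1/2}$ from $\mu$ with probability at most

$$2(1+O(e^{-n}))^L\exp\big(-L/(4n^2B)\big)=e^{-\Omega(n)}.$$

Now apply (2).

(c) Represent $b$ in $[0,1)$. Draw independent $T_0,\dots,T_{L-1}\sim\mathcal N(0,2n^4)$, with average $\bar T$. Set $Y_i=b+T_i-\bar T$, draw $F_i\sim\mathcal D(Y_i,2n)$ independently, and output $(F_{i-1}-F_i)_i$.

Adding an integer to $b$ shifts all the $F_i$ by that integer in distribution, so it leaves the output law unchanged. For the analysis we may thus take $b=\mu+\xi$.

The average $\bar T$ is independent of $(T_i-\bar T)_i$. Its variance is $2n^4/L=n^{-2}$, which is the variance of $\xi$. Consequently the $Y_i$ are independent $\mathcal N(\mu,2n^4)$ variables. Since $2n^4+2n=2nB$, Lemma 1 completes the proof. □

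**Proof of Theorem 1.** There are $d=8H(n+1)$ kinds and $N=4HBL$ objects. Choose $a$ with $\|a/J-\mu\|\le1/(2J)$. Since $n^{-1/2}\le1/(4J)$, Lemma 3(a,b) shows that this action earns expected reward $1-e^{-\Omega(n)}$.

(i) Given samples $(r,b)$, simulate one episode for each. Show the agent the start state determined by $r$ and receive its action. Generate $\Delta$ from $b$ by Lemma 3(c), and return the corresponding state and reward. Invalid counts occur with negligible probability and may be replaced arbitrarily. Output the last reward.

On LWE samples, the entire interaction is within $e^{-\Omega(n)}$ of an interaction with $\mathcal M_\zeta$.

On uniform samples, we can write $b=\mu'+\xi \bmod 1$, with $\mu'$ uniform and independent of $r$, $\xi$ and the past. The action is independent of $\mu'$. By Lemma 3(b,c), the reward is 1 with probability at most

$$2(1/J+n^{-1/2})+e^{-\Omega(n)}\le3/J.$$

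The LWE assumption thus bounds the true expected reward by $3/J$ plus a negligible term.

Next suppose that a polynomial-time learner has polynomial KWIK-bound $\mathcal K\ge1$ for $\epsilon=\delta=1/3$. Run it for a uniformly random number of episodes between 1 and $2\mathcal K$. The dynamics do not depend on the action, so the learner can be queried before acting. Whenever it predicts, sample a next state, compute its statistic $U'$, and play the action $a$ with $a/J$ nearest to $U'$.

An accurate prediction gives $\|U'-\mu\|\le n^{-1/2}$ with probability at least $2/3-o(1)$. In that case the reward is 1 except with negligible probability, because $2n^{-1/2}+1/(2J)\le1/J$. The last episode has an accurate prediction with probability at least $1/3$. Its expected reward is therefore at least $2/9-o(1)$, a contradiction.

(ii) Keep every candidate $\zeta'$ satisfying $\|U-\langle r,\zeta'\rangle/q\|\le n^{-1/2}$ in all episodes. The true secret survives except with negligible probability. For $\zeta'\ne\zeta$, the value $\langle r,\zeta-\zeta'\rangle/q$ is uniform on a nontrivial finite subgroup of $\mathbb R/\mathbb Z$. It is at distance at least $1/4$ from zero with probability at least $1/3$. So each episode eliminates $\zeta'$ with probability at least $1/4$, and $O(n\log q)$ episodes eliminate all false candidates.

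(iv) A source task with one ball on a peg of kind $c$ gives a Bernoulli sample with mean $\theta_c$. By Hoeffding's inequality, $O(N^2\epsilon^{-2}\log(d/\delta))$ episodes per kind estimate all probabilities within $\epsilon/(2N)$. Coupling the balls shows that every predicted next-state law is within $\epsilon/2$. The greedy policy is then $\epsilon$-optimal. It is computable by dynamic programming over the balls, recording $\sum_iF_i$ modulo $L$.

(iii) Each kind appears in an episode of $\mathcal M_\zeta$ with probability at least $1/2$. With tracking, polynomially many episodes therefore supply the samples used in (iv). □

## Appendix C. Proof of Theorem 2

Implicit constants below do not depend on $C$. We take $C$, and hence $\ell$, sufficiently large.

### C.1. Confidence bounds

Call a query *valid* if $|b-K_0(w)|\le1/3$ and $\omega^2\,\mathbb E|e^{wF-b}|^2\le1$. Validity implies $\omega\le e^{1/3}<2$.

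**Lemma 4.** *Suppose a regressor receives valid queries, each chosen before its flow is drawn, and always has $\log\det V\le2d\ell$. With probability $1-\delta/G$, at all times,*

$$\|\hat\kappa-\kappa\|_V\le2\sqrt{2d\ell G/\delta}+2\|\kappa\|_2.$$

**Proof.** The map $\chi$ is $\frac12$-Lipschitz, since $e^{1/3}-1<\frac12$. Let $\Gamma$ have rows $\omega_j\nu_j^\top$. Then $\Phi(k)-\Phi(k')=V^{-1}\Gamma^\top x$ for some $x$ with $\|x\|_2\le\frac12\|k-k'\|_V$. Because $\Gamma V^{-1}\Gamma^\top\preceq\mathrm{Id}$, the map $\Phi$ is a $\frac12$-contraction in the $V$-norm.

Let $\Xi=\sum_j\omega_j^2\nu_j(Z_j-\mathbb E[Z_j\mid\text{past}])$. Validity and (3) give $\Phi(\kappa)-\kappa=V^{-1}(\Xi-\kappa)$. Hence

$$\|\hat\kappa-\kappa\|_V\le2\|\Xi\|_{V^{-1}}+2\|\kappa\|_2.$$

Adding tuple $j$ raises $\|\Xi\|^2_{V^{-1}}$ in conditional expectation by at most

$$\omega_j^2\|\nu_j\|^2_{V_j^{-1}}=1-\frac{\det V_{j-1}}{\det V_j}\le\log\frac{\det V_j}{\det V_{j-1}}.$$

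So $\|\Xi\|_{V^{-1}}^2+2d\ell-\log\det V$ is a nonnegative supermartingale starting at $2d\ell$. Ville's maximal inequality finishes the proof. □

Every queried point $\lambda+it$ has $0\le\lambda\le\ell^4$ and

$$1/\cos(t/2)\le5\ell^6. \tag{4}$$

Indeed, $t>\pi/2$ occurs only in *Sweep* with $S\le\ell^4$, and there $\cos(t/2)\ge1/(4W)$. Since $\cos(t/2)\le|1-p+pe^{\lambda+it}|\le e^\lambda$, every entry of $\kappa$ has modulus at most $2\ell^4$. The conclusion of Lemma 4 therefore implies

$$|\langle\nu,\hat\kappa-\kappa\rangle|\le\beta\|\nu\|_{V^{-1}}\quad\text{for all }\nu. \tag{5}$$

The additive 1 in $\beta$ allows the fixed point to be computed by polynomially many iterations. In C.2 we assume (5) for all regressors.

### C.2. One edge

For $x\ge0$, the tilted law $P(y)e^{xy}/M(x)$ is again that of a shifted sum of independent Bernoulli variables. Its mean is $K'(x)$ and its variance is $\sigma_x^2=K''(x)$. We use three facts, valid for any centre $m$.

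**(F1)** The tilted law is log-concave, and each of its modes is within 1 of its mean [22].

**(F2)** For $0\le t<\pi$, the modulus $|M(x+it)|$ is nonincreasing in $t$, and

$$|M(x+it)|\le M(x)e^{-\sigma_x^2t^2/5},\qquad |K'(x+it)-K'(x)|\le\frac{\sigma_x^2t}{\cos(t/2)}.$$

For a tilted Bernoulli mean $p$ we have $|1-p+pe^{it}|^2=1-4p(1-p)\sin^2(t/2)$. Its contribution to the difference of derivatives is $p(1-p)(e^{it}-1)/(1-p+pe^{it})$. These two identities give (F2).

**(F3)** We have $|\sigma_x^2-\sigma_0^2|\le K'(x)-K'(0)$, and $\sigma^2_{x+x'}\le e^{x'}\sigma_x^2$ for $x'\ge0$. Both follow from $|K'''|\le K''$ on the real line.

**Lemma 5.** *All queries of Locate are valid. If it aborts, its last query has squared leverage greater than $\tau$. Otherwise $|\mathbb EF-m|\le8S$ and $\sigma_0\le3S$, and either $S=1$ or $\sigma_0\ge S/2$.*

**Proof.** Put $f(t)=K_0(it)-it\,\mathbb EF$. For $t\le1$, (F2) gives

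$$|f'(t)|\le2\sigma_0^2t,\qquad |f(t)|\le\sigma_0^2t^2,\qquad \operatorname{Re}f(t)\le-\sigma_0^2t^2/5.$$

Initially $|K_0(it)|\le Nt+Nt^2/4\le1/3$. Whenever the procedure continues, $\operatorname{Re}f(t)\ge-7/6$, so $\sigma_0^2t^2<6$. Then $|f(1.005t)-1.005f(t)|\le0.12$. The next offset has error at most $0.12+1.005/6<1/3$. The weight condition holds because $|e^{itF}|=1$.

All weights are at least $1/3$, so an unresolved query has leverage at least $1/(18\beta)>\sqrt\tau$.

On return, $\sigma_0^2t^2\le7$. This gives the upper bounds on $\sigma_0$ and $|\mathbb EF-m|$. If $t<1$, then $\operatorname{Re}f(t)\le-5/6$, so $\sigma_0^2t^2\ge5/6$. □

Write $R_\lambda(y)=P(y)e^{2\lambda y}$ and $R^*_\lambda=\max_{y\in\mathbb Z}R_\lambda(y)$.

**Lemma 6.** *All queries of Sweep are valid. At each visited $\lambda$,*

$$K'(2\lambda)\le2W,\qquad M(2\lambda)\le v_\lambda\le20WR^*_\lambda, \tag{6}$$

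$$|\hat P_\lambda(y)-P(y)|\le\gamma_\lambda\sqrt{v_\lambda}\,e^{-\lambda y}\qquad(|y|\le W). \tag{7}$$

**Proof.** We prove (6) and $|b-K(\lambda)|\le1/3$ by induction, deriving the other claims along the way.

*Consequences of $K'(2\lambda)\le2W$.* For $0\le x\le2\lambda$, Lemma 5 and (F3) give

$$-8S\le K'(x)\le2W,\qquad\sigma_x^2\le4SW,\qquad \sigma_x^2\ge S^2/8\ \text{ if }S\ge\ell^3. \tag{8}$$

By Bernstein's inequality, the law tilted by $x$ has mass at most $e^{-\ell}$ farther than $W/2$ from its mean. In particular,

$$M(2\lambda)\le4WR^*_\lambda. \tag{9}$$

Since $K'(0)\le8S$ and $M(0)=1$, this proves the base case.

*Validity.* Along the queried vertical segment, (F2), (4) and (8) give $|K'|\le21W\ell^{10}$. Thus $K$ changes by at most $1/6$ between consecutive points. A resolved estimate is consequently within $1/3$ of the next value of $K$. The weight condition is exactly $M(2\lambda)\le v_\lambda$.

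*Accuracy.* At a resolved point with offset $b'$,

$$|\hat M-M|\le e^{1/2}|e^{b'}|\,\beta\|\nu\|_{V^{-1}}\le2\beta u_\lambda\sqrt{v_\lambda}.$$

At an unresolved point, $|M|\le e^{1/3}|e^{b'}|\le9\beta u_\lambda\sqrt{v_\lambda}$. By (F2), the same bound holds at all higher frequencies. So the error is at most $9\beta u_\lambda\sqrt{v_\lambda}$ at every $t_k\le A$, and these make up at most a fraction $A$ of the frequencies.

If some $t_k>A$, then $S\ge\ell^3$. In that case (F2) and (8) give $|M(\lambda+it_k)|\le e^{-\ell}M(\lambda)$.

For an integer $j$, the average of $\cos(t_kj)$ over $k$ is zero unless $4W$ divides $j$. With exact values of $M$, the inversion sum would thus equal $P(y)e^{\lambda y}$ plus contributions from $|X|\ge3W$. These total at most $e^{-\ell}M(\lambda)$. Since $M(\lambda)\le\sqrt{M(2\lambda)}\le\sqrt{v_\lambda}$, we obtain (7).

*Induction step.* Suppose that $\lambda$ passes with witness $z$. Then $\rho>0$, so the query at $t=0$ was resolved. By (7), $|\hat R-R_\lambda|\le g\le\rho/4$ on $[-W,z]$. Hence $R_\lambda(z)\le\rho/2$, while $R_\lambda$ is at least $3\rho/4$ at some earlier point.

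By (F1) and (8), all modes of $R_\lambda$ lie in $[-W,z-1]$. It follows that $3\rho/4\le R^*_\lambda\le5\rho/4$ and $K'(2\lambda)\le W$. Now (F3) gives

$$K'(2\lambda+2h)\le W+8he^{2h}SW\le2W.$$

Using (9) and $R^*_{\lambda+h}\ge e^{-2hW}R^*_\lambda$, we get

$$M(2\lambda+2h)\le2M(2\lambda)\le10W\rho\le20WR^*_{\lambda+h}.$$

Finally, the new offset has error at most $1/6+2Wh\le1/3$. □

**Lemma 7.** *Let $u$ be the largest leverage in an edge's two sweeps, and let $\tilde P$ be its predicted law. Then*

$$\|\sqrt P-\sqrt{\tilde P}\|_2^2=O(\beta^2\ell^{12}u^2+W^2e^{-\ell}).$$

**Proof.** Put $\gamma=9\beta Au+2e^{-\ell}$, and let $y_0$ be a mode of $P$. By (7), $0\le\underline P\le P$. We claim that the sweep for $X$ gives

$$\big(\sqrt{P(y)}-\sqrt{\underline P(y)}\big)^2=O(\gamma^2W+e^{-\ell})\qquad(y_0\le y\le W). \tag{10}$$

Call $y$ *covered* if $R_\lambda(y)\ge R_\lambda^*/8$ at some visited $\lambda$. For such $y$, (6) and (7) bound the left side of (10) by

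$$\frac{(P(y)-\underline P(y))^2}{P(y)}\le\frac{4\gamma^2v_\lambda}{R_\lambda(y)}\le640\gamma^2W.$$

The left side is also at most $P(y)$. It therefore suffices to show that uncovered points have small probability.

Let $\bar\lambda$ be the last visited value, and let $y^*$ be the largest mode of $R_{\bar\lambda}$. By log-concavity, each $y\in[y_0,\min(y^*,W)]$ is a mode for some tilt $x\in[0,2\bar\lambda]$. Choose a visited $\lambda$ with $0\le x-2\lambda\le2h$. The modes of $R_\lambda$ lie in $[-W,2W+1]$, so

$$R^*_\lambda\le e^{2h(3W+1)}R_\lambda(y)\le2R_\lambda(y).$$

Thus $y$ is covered. For $y>y^*$ there are two cases.

*The sweep stopped because $\bar\lambda+h>A$.* Then $2\bar\lambda\ge A$. If $S\ge\ell^3$, (8) would give $K'(2\bar\lambda)-K'(0)\ge AS^2/8>3W$, which is impossible. So $S<\ell^3$ and $2\bar\lambda\ge\ell$. Hence $P(y)\le e^{-\ell}$ for all $y>y^*$.

*The value $\bar\lambda$ did not pass.* Write $R=R_{\bar\lambda}$ and $R^*=R^*_{\bar\lambda}$. Let $z$ be the least integer above $y^*$ with $R(z)<R^*/8$. All points between $y^*$ and $z$ are covered, so we may assume $z\le W$.

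If $g(z)\le R^*/16$, then $\rho\ge15R^*/16$ and $\hat R(z)\le3R^*/16$. This would make $z$ a witness for passing. Therefore $g(z)>R^*/16$. Squaring and applying (6) gives $R^*e^{-2\bar\lambda z}=O(\gamma^2W)$. This quantity bounds $P(y)$ for every $y\ge z$, which proves (10).

The reversed sweep handles $-W\le y\le y_0$. The mass outside $[-W,W]$ is at most $e^{-\ell}$. Summing gives a squared distance of $O(\gamma^2W^2+We^{-\ell})$, which has the stated order. Normalization at most doubles the distance to the unit vector $\sqrt P$. □

### C.3. The KWIK-bound

Consider the run up to and including the first update after which (5) fails. By Lemmas 5 and 6, all queries in this run are valid. Each edge queries a given regressor at most once per input. Since the flows are independent, the tuples in an update can be revealed one at a time, as Lemma 4 requires.

An update multiplies $\det V$ by at least one plus the sum of its squared leverages. It therefore raises $\log\det V$ by at least $\tau/2$.

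Put $B_*=\lfloor4d\ell/\tau\rfloor+1$. An update adds at most $N$ tuples, each with $\omega^2\|\nu\|_2^2\le4dN^2$. After at most $B_*$ updates, the eigenvalues of $V$ are thus at most $1+4B_*dN^3$. This is at most $e^\ell$ for large $C$, because $B_*$ is polynomial in $d$, $\ell$, $1/\epsilon$ and $1/\delta$. Hence $\log\det V\le2d\ell$, whereas $B_*$ updates would force $\log\det V>2d\ell$.

Each regressor is therefore updated fewer than $B_*$ times, and Lemma 4 applies. By a union bound, (5) never fails with probability at least $1-\delta$. On that event, the number of $\perp$ answers is at most

$$4Gd\ell/\tau=d^2\epsilon^{-2}\delta^{-1}\ell^{O(1)}.$$

When the algorithm predicts, no call to *Locate* has aborted, by Lemma 5. Moreover, all squared leverages together sum to at most $G\tau$. Squared Hellinger distance is subadditive over independent coordinates. As $W=O(N\ell^2)$, Lemma 7 bounds this distance for the joint law of the flows by

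$$O(\beta^2\ell^{12}G\tau+N^3\ell^4e^{-\ell})\le\epsilon^2.$$

The total variation distance between two laws $P$ and $Q$ is at most $\|\sqrt P-\sqrt Q\|_2$. Mapping flows to states cannot increase it, so every prediction is $\epsilon$-accurate.

All grids, windows and stored data have polynomial size, which gives the running time. □
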